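# Horizon-free Polyak Stepsize Meets Ackermann

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak stepsize needs the minimum loss value, which is rarely available. Inexact Polyak Stepsize (Takezawa et al., 2024) replaces this value with a lower bound, divides the step by $\sqrt T$, and converges at rate $1/\sqrt T$ on smooth convex functions. However, the number of iterations $T$ must be fixed in advance. In this study, we determine how far this requirement can be removed. First, we show that replacing $\sqrt T$ with $\sqrt{t+1}$ slows the worst-case rate of the best iterate to $\Theta(1/\sqrt{\log T})$, and that the best rate among all bounded horizon-free multiplier schedules is $\Theta(1/\log T)$. We then allow the numerator of Polyak stepsize to be an arbitrary function of all observed losses. No such rule reaches every accuracy $\varepsilon$ in polynomially many iterations. The optimal iteration complexity is $(1/\varepsilon)^{\Theta(\alpha(1/\varepsilon))}$, where $\alpha$ is the inverse Ackermann function.

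## 1 Introduction

Let $f$ be a smooth convex loss with a known lower bound $l^\star$, and consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x).$$

Polyak stepsize (Polyak, 1969) solves it without knowing the smoothness constant, but it uses the minimum value $f^\star$. Takezawa et al. (2024) showed that it also attains the known guarantee for well-tuned clipped gradient descent. To remove $f^\star$, they proposed Inexact Polyak Stepsize:

$$\eta_t=\frac{f(\mathbf x_t)-l^\star}{\sqrt T\,\|\nabla f(\mathbf x_t)\|^2}.\tag{1}$$

The earlier methods DecSPS (Orvieto et al., 2022) and AdaSPS (Jiang and Stich, 2023) force the stepsize to be non-increasing. Eq. (1) lets it grow, and its rate is asymptotically independent of the global smoothness constant.

Unlike those methods, however, Eq. (1) contains the horizon $T$, and choosing $T$ amounts to choosing the target accuracy. For many methods this is harmless, since replacing $T$ with the iteration counter costs at most a logarithmic factor. The subgradient literature also offers rules that shrink the multiplier or estimate $f^\star$ as losses are observed (Held et al., 1974; Boyd, 2014). *Can any such rule remove the horizon from Inexact Polyak Stepsize and keep a polynomial convergence rate?*

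In this study, we show that none can, and we find the optimal complexities. Replacing $\sqrt T$ with $\sqrt{t+1}$ raises the number of iterations from $\mathcal O(\varepsilon^{-2})$ to $\exp(\Theta(\varepsilon^{-2}))$. The best bounded multiplier schedule needs $\exp(\Theta(\varepsilon^{-1}))$ iterations. The best rule based on the whole loss history needs $(1/\varepsilon)^{\Theta(\alpha(1/\varepsilon))}$ iterations, and we give a rule that attains this. All lower bounds come from one family of functions, on which each overly long step multiplies the distance to the solution and makes no progress in the loss.

## 2 Preliminary

### 2.1 Smoothness & Inexact Polyak Stepsize

Throughout, $L,R,\sigma>0$ are fixed, and the dimension $d$ is arbitrary.

**Assumption 1.** The function $f$ is convex and $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz. It has a minimizer $\mathbf x^\star$ with $\|\mathbf x_0-\mathbf x^\star\|\le R$, and $0\le f^\star-l^\star\le\sigma^2$.

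Such a function is $(L_0,L_1)$-smooth with $L_0=L$ and any $L_1>0$. Our lower bounds therefore hold in the setting of Takezawa et al. (2024). Letting $L_1\to0$ in their result gives the following.

**Theorem 1** (Takezawa et al., 2024, Theorem 5). *Under Assumption 1, gradient descent with Eq. (1) satisfies*

$$\min_{t\le T}f(\mathbf x_t)-f^\star\le\mathcal O\left(\frac{LR^2+\sigma^2}{\sqrt T}\right).$$

### 2.2 Horizon-free rules & iteration complexity

Write $f_t:=f(\mathbf x_t)$ and $\Delta_t:=f_t-f^\star$. A *loss-based rule* is a sequence of arbitrary functions $\Phi_t\ge0$. It generates

$$\mathbf x_{t+1}=\mathbf x_t-\eta_t\nabla f(\mathbf x_t),\qquad \eta_t=\frac{\delta_t}{\|\nabla f(\mathbf x_t)\|^2},\qquad \delta_t=\Phi_t(f_0-l^\star,\dots,f_t-l^\star),\tag{2}$$

and stops if the gradient vanishes. We call $\delta_t$ the *decrement*. Eq. (2) is Polyak stepsize with $f^\star$ replaced by the estimate $f_t-\delta_t$. A *schedule* is the special case

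$$\delta_t=\gamma_t\,(f_t-l^\star)$$

with a fixed sequence of multipliers $\gamma_t\ge0$.

The *iteration complexity* $N(\varepsilon)$ of a rule is the smallest $T$ such that $\min_{t\le T}\Delta_t<\varepsilon$ on every instance satisfying Assumption 1. If there is no such $T$, then $N(\varepsilon)=\infty$. We fix the rule and let $\varepsilon\to0$. Thus, the rule may depend on $L$, $R$, and $\sigma$, but not on the horizon or the target accuracy. The threshold in "sufficiently small $\varepsilon$" may depend on $L$, $R$, $\sigma$, and the rule.

## 3 Exponential slowdown of horizon-free schedules

### 3.1 Connection between long steps and the distance to the solution

We first bound how much a step can increase the distance to the solution. The bound is a variant of the classical distance inequality of Polyak (1969).

**Proposition 1.** *Let $\mu_t:=\max\{1,\,2\delta_t/(3\Delta_t)\}$. Under Assumption 1, Eq. (2) satisfies*

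$$\|\mathbf x_T-\mathbf x^\star\|^2+\frac12\sum_{t<T}\eta_t\Delta_t\le R^2\prod_{t<T}\mu_t^3 .$$

*Proof.* Let $r_t:=\|\mathbf x_t-\mathbf x^\star\|$. Convexity gives $\Delta_t\le\|\nabla f(\mathbf x_t)\|r_t$ and

$$r_{t+1}^2+\tfrac12\eta_t\Delta_t\le r_t^2+\eta_t\left(\delta_t-\tfrac32\Delta_t\right).$$

If $\mu_t=1$, the last term is non-positive. Otherwise, it equals

$$\tfrac94\mu_t(\mu_t-1)\frac{\Delta_t^2}{\|\nabla f(\mathbf x_t)\|^2}\le(\mu_t^3-1)r_t^2 .$$

Hence $r_{t+1}^2+\frac12\eta_t\Delta_t\le\mu_t^3r_t^2$. The statement follows by induction, because $\mu_t\ge1$. ∎

The distance can indeed grow geometrically. Let $\mathbf e_k$ be the standard basis vectors, and consider

$$\max\Big\{0,\ \max_k\langle\mathbf g_k,\mathbf x\rangle\Big\},\qquad \mathbf g_k:=\frac{\delta}{5\cdot2^k}(\mathbf e_k-2\mathbf e_{k+1}).$$

At $2^k\mathbf e_k$, the value is $\delta/5$ and the gradient is $\mathbf g_k$. A step with decrement $\delta$ lands exactly at $2^{k+1}\mathbf e_{k+1}$. The loss stays the same while the norm of the iterate doubles. In Sec. A, we smooth this function and attach a quadratic part that prevents a quick return.

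### 3.2 Convergence analysis of horizon-free schedules

The proofs of the next two theorems are in Sec. B.

**Theorem 2.** *Let $0<p\le1$ and $\gamma_t=(t+1)^{-p}$. For all sufficiently small $\varepsilon$,*

$$\frac13\left(\frac{\sigma^2}{40\varepsilon}\right)^{1/p}\le\log N(\varepsilon)\le7\left(\frac{\sigma^2}{\varepsilon}\right)^{1/p}.$$

Equivalently, the worst-case error after $T$ iterations is $\Theta(\sigma^2/(\log T)^p)$. The case $p=1/2$ is Eq. (1) with $T$ replaced by $t+1$. Compared with Theorem 1, the number of iterations is exponentiated.

One might hope that a non-monotone schedule, or one with long pauses, does better. The next theorem shows that $\gamma_t=1/(t+1)$ is already optimal up to the constant in the exponent.

**Theorem 3.** *Every bounded schedule satisfies*

$$\limsup_{\varepsilon\to0}\ \varepsilon\log N(\varepsilon)\ge\frac{\sigma^2}{40}.$$

This covers the classical range $\gamma_t\in[0,2]$. In particular, it covers running Eq. (1) with horizons $1,2,4,\dots$ when each run continues from the last iterate of the previous one.

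## 4 Making Polyak stepsize horizon-free

A schedule cannot react when a step fails to decrease the loss, but a general loss-based rule can. In this section, we determine how much this helps.

For integers $y\ge2$, define

$$A_0(y):=2y,\qquad A_{k+1}(y):=A_k^{(y)}(y),\qquad \alpha(x):=\min\{k\ge0: A_k(2)\ge x\},$$

where $A_k^{(j)}$ is the $j$-fold composition of $A_k$. The $A_k$ form an Ackermann hierarchy, and $\alpha$ is the corresponding inverse Ackermann function. By induction, $A_k(y)$ is increasing in $k$ and $y$, and

$$A_1(y)=y2^y,\qquad A_{k+1}(y)\ge A_k(A_k(y)),\qquad A_k(2)\ge2^{k+2}.\tag{3}$$

### 4.1 Lower bound for loss-based rules

**Theorem 4.** *Every loss-based rule satisfies $\log N(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. Moreover, there are arbitrarily small $\varepsilon$ with*

$$N(\varepsilon)\ge(1/\varepsilon)^{\alpha(1/\varepsilon)/32}.$$

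The proof is in Sec. C. It views the rule as searching for the scale of the unknown gap $\Delta_t$. A decrement that is far too small wastes one iteration. A decrement that is far too large multiplies the distance by a power of $1/\varepsilon$. We show that a rule that limits the first kind of mistake makes $\Omega(\alpha(1/\varepsilon))$ mistakes of the second kind.

### 4.2 Ackermann Polyak Stepsize

Let $b_t:=\min_{i\le t}f_i$, $s_0:=0$, and $s_t:=|f_t-b_{t-1}|$. We call step $t$ *successful* if $f_{t+1}\le f_t-\frac34\delta_t$. For an integer *level* $q$, the subroutine $\mathrm{Test}(q)$ takes steps of Eq. (2) with

$$\delta_t=\max\left\{\tfrac32s_t,\ 2^{-q}\right\}.$$

It *passes* as soon as a step is successful. It *fails* as soon as a step with $\delta_t=2^{-q}$ is unsuccessful. After any other step, it continues. No step is ever undone.

**Algorithm 1** Ackermann Polyak Stepsize

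Set $y\leftarrow2$ and repeat the following *round* forever.

1. Set $k\leftarrow0$. While $\mathrm{Test}(A_k(y))$ fails, set $k\leftarrow k+1$.
2. While $k>0$:
   - Set $k\leftarrow k-1$.
   - Run $\mathrm{Test}(A_k^{(j)}(y))$ for $j=y-1,\dots,1$. At the first failure, set $y\leftarrow A_k^{(j)}(y)$ and end this scan.
3. Repeat $\mathrm{Test}(2y)$ until it fails. Then set $y\leftarrow2y$.

### 4.3 Convergence analysis of Ackermann Polyak Stepsize

Alg. 1 is a loss-based rule that uses none of $L$, $R$, $\sigma$, and $l^\star$. The following theorem, proved in Sec. D, matches Theorem 4 up to the constant in the exponent.

**Theorem 5.** *For all sufficiently small $\varepsilon$, Alg. 1 satisfies*

$$N(\varepsilon)\le(1/\varepsilon)^{24\alpha(1/\varepsilon)+17}.$$

**Table 1:** Iterations needed to reach accuracy $\varepsilon$ under Assumption 1. The lower bounds in the last two rows hold along a sequence $\varepsilon\to0$.

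| Rule | Uses $T$ | Iterations | Result |
|---|---|---|---|
| Inexact Polyak Stepsize | Yes | $\mathcal O((LR^2+\sigma^2)^2/\varepsilon^2)$ | Takezawa et al. (2024) |
| $\gamma_t=1/\sqrt{t+1}$ | No | $\exp(\Theta(\sigma^4/\varepsilon^2))$ | Theorem 2 |
| Best bounded schedule | No | $\exp(\Theta(\sigma^2/\varepsilon))$ | Theorems 2, 3 |
| Best loss-based rule | No | $(1/\varepsilon)^{\Theta(\alpha(1/\varepsilon))}$ | Theorems 4, 5 |

**Dependence on $L$ and $R$:** These constants affect only the threshold on $\varepsilon$. The slowdown occurs however small $LR^2$ is, and for every $\sigma>0$.

**Methods outside the class:** Running Eq. (1) with horizons $1,2,4,\dots$ and resetting to $\mathbf x_0$ each time keeps the rate of Theorem 1. This method is not of the form (2). Neither are methods that project the iterates, cap the stepsize, or make it non-increasing. Theorem 4 shows that some such mechanism is necessary for a polynomial horizon-free rate. Estimating $f^\star$ from the losses is never enough.

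## 5 Related work

**Polyak stepsize:** Estimated optimal values and diminishing multipliers go back to Polyak (1969), Held et al. (1974), and Allen et al. (1987). Hazan and Kakade (2019) refine a lower bound over epochs of known length, each started from $\mathbf x_0$. For known $f^\star$, Gorbunov et al. (2024) removed the $L$-smoothness assumption from the analysis of Takezawa et al. (2024), and He et al. (2025) proved that the rate $1/T$ is tight for constant multipliers. The closest negative result is by Orabona and D'Orazio (2025). They showed that a fixed underestimate of $f^\star$ can make the minimizer unstable and produce cycles. We are not aware of an earlier superpolynomial lower bound for convergent Polyak-type rules.

**Unknown horizons:** The horizon is known to matter for the last iterate. Without it, predetermined stepsizes lose a polylogarithmic factor on Lipschitz functions (Kornowski and Shamir, 2026) and a power of $T$ on smooth functions (Tsai et al., 2026; Jeong and Hong, 2026). In these results, the rate remains polynomial. In ours, it does not, even for the best iterate.

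**Proof techniques:** Overshooting on Huber-type functions was used by Kornowski and Shamir (2024) and Tsai et al. (2026), and the latter also count long steps with a layer-cake formula. Our construction chains many overshoots. Its quadratic part adapts the worst-case function of Nesterov (2018). The nested search in Alg. 1 is in the spirit of unbounded searching (Bentley and Yao, 1976), where Ackermann's function was used by Reingold and Shen (1991).

## 6 Conclusion

In this study, we determined the cost of removing the horizon from Inexact Polyak Stepsize. The optimal iteration complexity is $\exp(\Theta(\sigma^2/\varepsilon))$ for bounded schedules and $(1/\varepsilon)^{\Theta(\alpha(1/\varepsilon))}$ for general loss-based rules. Our hard functions depend on $\varepsilon$, and their dimension grows with the number of iterations. We leave open the complexity in fixed dimension, and whether Theorem 3 extends to unbounded schedules, for which we prove only Theorem 4.

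## A Hard functions

Rescaling $\mathbf x$ does not change the losses generated by Eq. (2). In the lower bounds, we may therefore assume $L=2$, with $R>0$ arbitrary. We also assume $l^\star=0$.

Given $D>0$ and $\rho\ge2$, define

$$\mathbf p_0:=-R\mathbf e_1,\qquad \mathbf u_0:=-\mathbf e_1,\qquad a_0:=R,\qquad \lambda_0:=R+D.$$

For $k\ge1$, let $D_k:=D\rho^{k-1}$ and

$$\mathbf p_k:=D_k\mathbf e_k,\qquad \mathbf u_k:=\frac{\mathbf e_k-\rho\mathbf e_{k+1}}{\sqrt{1+\rho^2}},\qquad a_k:=\frac{D_k}{\sqrt{1+\rho^2}},\qquad \lambda_k:=(1+\rho^2)a_k .$$

For all $k\ge0$, we have $\langle\mathbf u_k,\mathbf p_k\rangle=a_k$, $\mathbf p_k-\lambda_k\mathbf u_k=\mathbf p_{k+1}$, and $\lambda_k\ge\max\{a_k,D\}$.

A *profile for stage $k$* is a convex $1$-smooth function $\phi_k:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,a_k/2]$. It is necessarily non-negative and non-decreasing. Given integers $n,T\ge1$, profiles $\phi_0,\dots,\phi_{n-1}$, and a number $f^\star$, define on $\mathbb R^{n+T+1}$

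$$f(\mathbf x):=f^\star+\sum_{k=0}^{n-1}\phi_k(\langle\mathbf u_k,\mathbf x\rangle)+\frac14\Big(x^{(n)}-x^{(n+1)}-\frac{D_n}2\Big)_+^2+\frac14\sum_{i=n+1}^{n+T}\big(x^{(i)}-x^{(i+1)}\big)^2,\tag{4}$$

where $x^{(i)}$ is the $i$-th coordinate. The initial point is always $\mathbf x_0=\mathbf p_0$.

**Lemma 1.** *The function (4) has the following properties.*

1. *It is convex and $2$-smooth, and it attains its minimum $f^\star$ at $\mathbf 0$.*
2. *If $0\le k<n$, $0\le s\le a_k/2$, and $\mathbf x=\mathbf p_k-s\mathbf u_k$, then $f(\mathbf x)=f^\star+\phi_k(a_k-s)$ and $\nabla f(\mathbf x)=\phi_k'(a_k-s)\mathbf u_k$.*
3. *Let $\theta\ge1$ and $\theta D_n\ge12T^2$. Start gradient descent with any non-negative stepsizes at $\mathbf p_{n-1}-\theta\lambda_{n-1}\mathbf u_{n-1}$. Then $f-f^\star\ge1$ at this point and at the next $T$ iterates.*

*Proof.* (1) Number the non-constant terms $0,\dots,n+T$. Each is convex, $1$-smooth, non-negative, and zero at $\mathbf 0$. Terms of equal parity depend on disjoint sets of coordinates, so the sum is $2$-smooth.

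(2) For $k=0$, the point is a negative multiple of $\mathbf e_1$. For $k\ge1$, it equals $(1-\theta)\mathbf p_k+\theta\mathbf p_{k+1}$ with $0\le\theta\le1/2$. In both cases, $\langle\mathbf u_j,\mathbf x\rangle\le a_j/2$ for all $j\ne k$, $x^{(n)}\le D_n/2$, and $x^{(i)}=0$ for $i>n$. Hence all other terms vanish together with their gradients.

(3) Let $S(\mathbf x):=\sum_{i\ge n}x^{(i)}$. Initially, $S\ge\theta D_n$. Moreover,

$$\sum_{i\ge n}\partial_if(\mathbf x)=\phi_{n-1}'(\langle\mathbf u_{n-1},\mathbf x\rangle)\,u_{n-1}^{(n)}\le0,$$

so $S$ never decreases. After $j$ steps, all coordinates beyond $n+j$ are zero. Thus $x^{(n+T+1)}=0$ during the first $T$ steps. If $f(\mathbf x)-f^\star<1$ at such an iterate, every non-constant term of Eq. (4) is less than $1$. Then

$$S(\mathbf x)=\sum_{i=n}^{n+T}(i-n+1)\big(x^{(i)}-x^{(i+1)}\big)<\frac{D_n}2+(T+1)(T+2)\le\frac{D_n}2+6T^2\le\theta D_n,$$

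which is a contradiction. ∎

We build the profiles from *ramps*. Let $H_G(z):=\int_0^z\min\{G,w_+\}\,dw$ be the one-sided Huber function. For $c\in\mathbb R$ and $0<G\le\sqrt{2\varepsilon}$, define $h_{c,G}(z):=H_G(z-c+\varepsilon/G+G/2)$. This function is convex and $1$-smooth. Since $G/2\le\varepsilon/G$,

$$h_{c,G}(z)=\varepsilon+G(z-c)\ \text{ for } z\ge c,\qquad h_{c,G}(z)=0\ \text{ for } z\le c-2\varepsilon/G.\tag{5}$$

## B Proofs of Theorems 2 and 3

Given a threshold $\beta>0$, call step $i$ *long* if $\gamma_i\ge\beta$ and *short* otherwise. Define

$$n_\beta(t):=\#\{i<t:\gamma_i\ge\beta\},\qquad m_\beta(t):=\sum_{i<t,\ \gamma_i<\beta}\gamma_i .$$

**Lemma 2.** *For every bounded schedule with $\gamma_0>0$, there is $\beta_0\in(0,1/2]$ with the following property. Let $\beta\le\beta_0$, $\varepsilon:=\beta\sigma^2/40$, and $t\ge1$. If $m_\beta(i)\le n_\beta(i)+3$ for all $i\le t$, then*

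$$N(\varepsilon)>t\qquad\text{and}\qquad N(\varepsilon)>2^{n_\beta(t)/2}.$$

*Proof.* Set $\rho=2$, $D=\varepsilon^{-3/4}$, and $f^\star=\sigma^2-\varepsilon$. Choose $\beta_0\le\min\{\gamma_0,1/2\}$ so small that, for all $\beta\le\beta_0$,

$$\frac{2\sigma^2\sup_i\gamma_i}{D}\le\sqrt{2\varepsilon},\qquad D\ge\max\{96,\,300\sigma\},\qquad 8\varepsilon\Big(1+\frac DR\Big)\le\gamma_0\sigma^2 .\tag{6}$$

Let $n:=n_\beta(t)\ge1$. After steps $0,\dots,t-1$, append a fictitious long step with multiplier $\gamma_0$. Cutting after each long step gives stages $0,\dots,n$. Stage $0$ has no short steps, and the short multipliers of stage $k$ sum to at most $k+3$. For each stage, we construct a profile that moves the iterate from $\mathbf p_k$ to $\mathbf p_{k+1}$.

**Short steps:** Fix stage $k$, let $\gamma$ be its long multiplier, and put $\delta:=\gamma\sigma^2$. Let $G\in[\delta/\lambda_k,\,2\delta/\lambda_k]$, so that $G\le\sqrt{2\varepsilon}$ by Eq. (6). Consider

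$$\phi(z):=h_{c,G}(z)+\tfrac12(z-c)_+^2 .$$

It is convex, and it is $1$-smooth because $h_{c,G}$ is affine on $[c,\infty)$. At $z\ge c$, the slope is $g=G+z-c$, and the loss $f^\star+\phi(z)$ equals

$$F(g):=\sigma^2+\tfrac12(g^2-G^2).$$

A step with multiplier $\gamma_i$ that stays in $[c,\infty)$ maps $g$ to $g^+=g-\gamma_iF(g)/g$. Equivalently,

$$(1-\gamma_i/2)g^2-g^+g-\gamma_i(\sigma^2-G^2/2)=0 .$$

For a short step and any $g^+\ge G$, this equation has a unique positive root $g$. The root is continuous in $(g^+,G)$ and satisfies $g\ge g^+$. Convexity of $F$ and $\gamma_i\le1/2$ give

$$F(g^+)\ge(1-\gamma_i)F(g)\ge4^{-\gamma_i}F(g).$$

Now solve backward through the short steps of the stage, starting from the final slope $G$. This gives an initial slope $G+w(G)$, where $w\ge0$ is continuous and does not depend on $c$. For $k=0$, we have $w=0$. For $k\ge1$, we have $w(G)^2/2\le F(G+w(G))\le4^{k+3}\sigma^2$. Since $a_k=2^{k-1}D/\sqrt5$, Eq. (6) gives

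$$w(G)\le2^{k+4}\sigma\le a_k/4 .$$

**Long step:** The long step starts at $z=c$, where the loss is $\sigma^2$, so its length is $\delta/G$. The total displacement $w(G)+\delta/G$ is at least $\lambda_k$ at $G=\delta/\lambda_k$, and at most $\lambda_k$ at $G=2\delta/\lambda_k$. Choose $G$ so that it equals $\lambda_k$, and set $c:=a_k-w(G)\ge3a_k/4$.

We have $\delta\ge8\varepsilon\lambda_k/a_k$. For $k\ge1$, this is the inequality $\gamma\sigma^2\ge40\varepsilon$, and for $k=0$ it is part of Eq. (6). Hence $2\varepsilon/G\le a_k/4$. By Eq. (5), $\phi_k:=\phi$ is a profile for stage $k$.

**Combining the stages:** By Lemma 1(2), the iterates in stage $k$ follow the path just constructed. They have gap at least $\varepsilon$, and the long step lands at $\mathbf p_{k+1}$. Using all $n+1$ profiles in Eq. (4) shows $N(\varepsilon)>t$.

Next, use only the first $n$ profiles, with $T:=\lceil2^{n/2}\rceil$. The iterates reach $\mathbf p_n$, and $D_n\ge48\cdot2^n\ge12T^2$. Lemma 1(3) with $\theta=1$ shows $N(\varepsilon)>T$. ∎

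### B.1 Proof of Theorem 2

**Lower bound:** Let $\beta:=40\varepsilon/\sigma^2$. The first $t:=\lfloor\beta^{-1/p}\rfloor$ steps are all long. Lemma 2 gives $\log N(\varepsilon)>\frac{\log2}{2}t\ge\frac13\beta^{-1/p}$ for small $\varepsilon$.

**Upper bound:** Here $L$ is arbitrary. Suppose that $\Delta_t\ge\varepsilon$ for all $t\le T$, and let $\nu:=(1+\sigma^2/\varepsilon)^{1/p}$. Then $\delta_t/\Delta_t\le(\nu/(t+1))^p$, and so

$$\prod_{t<T}\mu_t\le\frac{\nu^{\lfloor\nu\rfloor}}{\lfloor\nu\rfloor!}\le e^\nu .$$

Let $Q:=LR^2e^{3\nu}/\varepsilon$, which is at least $1$ for small $\varepsilon$. Proposition 1 and smoothness give $\Delta_t\le Q\varepsilon$ and $\frac L2\sum_{t<T}\eta_t\le Q$. With $F_t:=f_t-l^\star$, smoothness also gives

$$F_{t+1}\le F_t-\delta_t\Big(1-\frac{L\eta_t}2\Big)\le F_t\exp\Big(-\gamma_t+\frac{\gamma_tL\eta_t}2\Big).$$

Let $s:=\lceil Q\rceil$ and suppose $T>s$. Since $F_s/F_T\le\max\{1,\Delta_s/\Delta_T\}\le Q$, we obtain

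$$\sum_{t=s}^{T-1}\gamma_t\le\log Q+\gamma_sQ .$$

The sequence $(t+1)\gamma_t$ is non-decreasing and at least $1$. Thus, the left-hand side is at least $(s+1)\gamma_s\log\frac{T+1}{s+1}$. Dividing by $(s+1)\gamma_s$ gives $\log\frac{T+1}{s+1}\le\log Q+1$.

Therefore $N(\varepsilon)\le eQ(Q+2)$, and $\log N(\varepsilon)\le6\nu+\mathcal O(\log(1/\varepsilon))\le7(\sigma^2/\varepsilon)^{1/p}$ for small $\varepsilon$. ∎

**Remark.** In the lower bound, every loss observed before $\mathbf p_n$ equals $\sigma^2$, and Lemma 1(3) allows any non-negative stepsizes. The argument therefore applies to the rule $\delta_t=f_t-\min_{i\le t}f_i+d_t$ described by Boyd (2014), by taking $\gamma_t=d_t/\sigma^2$. For $d_t=(t+1)^{-p}$, that rule also needs $\exp(\Omega(\varepsilon^{-1/p}))$ iterations.

### B.2 Proof of Theorem 3

If all multipliers are zero, then $N(\varepsilon)=\infty$ for small $\varepsilon$. Otherwise, deleting leading zeros does not increase $N$, so we assume $\gamma_0>0$.

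Suppose that the theorem fails. After decreasing $\beta_0$, there is $c<1$ such that

$$\log N(\beta\sigma^2/40)\le c/\beta\qquad\text{for all }\beta\le\beta_0 .$$

Let $\tau(\beta)$ be the first $t$ with $m_\beta(t)\ge n_\beta(t)+2$, or $\infty$ if there is none. Since $m_\beta$ grows by less than $1$ per step, Lemma 2 applies to every finite $t\le\tau(\beta)$. Hence

$$\tau(\beta)\le e^{c/\beta},\qquad K(\beta):=n_\beta(\tau(\beta))\in[1,\,3/\beta].$$

In particular, $S:=\sup_{\beta\le\beta_0}\beta K(\beta)$ is positive and finite.

For $v\le\beta$, we have $m_v\le m_\beta$ and $n_v\ge n_\beta$, so $\tau(v)\ge\tau(\beta)$. Therefore $n_v(\tau(\beta))\le K(v)\le S/v$. Writing each short multiplier as $\gamma_i=\int_0^\beta\mathbf 1[\gamma_i\ge v]\,dv$, we get

$$K(\beta)+2\le m_\beta(\tau(\beta))\le\int_0^\beta n_v(\tau(\beta))\,dv\le\int_0^1\min\Big\{\tau(\beta),\frac Sv\Big\}dv\le1+S\log\tau(\beta)\le1+\frac{cS}\beta .$$

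Thus $\beta K(\beta)\le cS$ for every $\beta\le\beta_0$. Taking the supremum gives $S\le cS$, which is a contradiction. ∎

## C Proof of Theorem 4

Fix a loss-based rule. A *word* is a finite sequence of the letters *slide* and *jump*. It defines losses and decrements by $v_0:=\sigma^2$, $\delta_i:=\Phi_i(v_0,\dots,v_i)$, and

$$v_{i+1}:=\begin{cases}v_i-\delta_i&\text{if letter } i\text{ is a slide},\\ v_i&\text{if letter } i\text{ is a jump}.\end{cases}$$

Letters are indexed from $0$, and the *size* of letter $i$ is $\delta_i$. The *next decrement* of a word of length $t$ is $\delta_t$. A word is *$M$-admissible* if every jump has size in $[1/M,M]$ and the slides have total size at most $M^{-8}$.

**Lemma 3.** *Let $M$ be sufficiently large in terms of $R$ and $\sigma$, and let $\varepsilon:=M^{-8}$. If an $M$-admissible word has length $t$, $n$ jumps, and next decrement $\delta$, then*

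$$N(\varepsilon)>t,\qquad N(\varepsilon)\ge M^n,\qquad (N(\varepsilon)+1)^2>\delta .$$

*Proof.* Set $\rho=M^2$, $D=M^6$, and $f^\star=\sigma^2-2\varepsilon\ge0$. Then $v_i-f^\star\in[\varepsilon,2\varepsilon]$ for all $i\le t$. Append a fictitious jump of size $1$, and cut after each jump to get stages $0,\dots,n$.

Let $Z_k\in[1/M,2M]$ be the total size of the letters in stage $k$. Let $E_k\in[\varepsilon,2\varepsilon]$ be the value of $v_i-f^\star$ at its start. Define

$$G_k:=\frac{Z_k}{\lambda_k},\qquad c_k:=a_k-\frac{E_k-\varepsilon}{G_k},\qquad \phi_k:=h_{c_k,G_k}.$$

For large $M$, we have $G_k\le2M^{-5}\le\sqrt{2\varepsilon}$ and

$$\frac{3\varepsilon}{G_ka_k}\le3M^{-7}\max\Big\{1+M^4,\ 1+\frac{M^6}R\Big\}\le\frac12 .$$

Thus $c_k-2\varepsilon/G_k\ge a_k/2$, and $\phi_k$ is a profile for stage $k$. By Eq. (5), $\phi_k(a_k)=E_k$, and $\phi_k$ is affine with slope $G_k$ wherever it is at least $\varepsilon$.

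By Lemma 1(2) and induction, the rule observes exactly the losses $v_i$. Indeed, in stage $k$, a decrement $\delta_i$ moves the iterate by $\delta_i/G_k$ along $-\mathbf u_k$. A slide stays in the affine part and lowers the loss by $\delta_i$. The jump completes the displacement $Z_k/G_k=\lambda_k$ and lands at $\mathbf p_{k+1}$, where the gap is $E_{k+1}$. Using all $n+1$ profiles therefore shows $N(\varepsilon)>t$.

The second inequality follows from the first if $n=0$. For $n\ge1$, use the first $n$ profiles with $T:=\lceil M^n\rceil$. Since $D_n=M^{2n+4}\ge12T^2$, Lemma 1(3) shows $N(\varepsilon)>T$.

Finally, suppose that $T:=N(\varepsilon)+1$ is finite and $\delta\ge T^2\ge4$. Use all $n+1$ profiles. Since $G_n\le2/\lambda_n$, step $t$ lands at $\mathbf p_n-\theta\lambda_n\mathbf u_n$ with $\theta\ge T^2/2$. Then $\theta D_{n+1}\ge12T^2$. Lemma 1(3) gives $N(\varepsilon)>T$, which is a contradiction. ∎

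**First statement of Theorem 4:** Consider the infinite word that jumps when $\delta_i>0$ and slides when $\delta_i=0$.

If it has finitely many jumps, then for all large $M$, all of its prefixes are $M$-admissible. Lemma 3 gives $N(M^{-8})=\infty$.

Otherwise, for each $n$, a fixed prefix with $n$ jumps is $M$-admissible for all large $M$. Hence $N(\varepsilon)\ge\varepsilon^{-n/8}$ for all small $\varepsilon$.

**Second statement of Theorem 4:** Suppose that $N(\varepsilon)<(1/\varepsilon)^{\alpha(1/\varepsilon)/32}$ for all small $\varepsilon$. By Eq. (3), $\alpha(x)\le\log_2x$ for $x\ge4$, so $(N(M^{-8})+1)^2\le2^M$ for large $M$. By Lemma 3, there is $M_0\ge40$ such that, for all $M\ge M_0$,

$$\text{every $M$-admissible word has length and next decrement less than }2^M.\tag{7}$$

**Claim.** *Let $k\ge0$ and $y\ge M_0$ be integers. Suppose that a word has all jump sizes in $[1/y,y]$ and total slide size at most $A_{3k+1}(y)^{-8}$. Then it has an extension with $k$ more jumps that is $M$-admissible for some $M\in[y,A_{3k+1}(y)]$.*

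We prove the claim by induction on $k$. For $k=0$, take $M=y$. For $k\ge1$, let $r:=3k-2$, $J:=2^y$, and $y_i:=A_{r+1}^{(i)}(y)$. For integers $z\ge40$, we have $A_r(z)\ge z2^z\ge2z^8$. Hence Eq. (3) gives

$$y_{i+1}\ge2A_r(y_i)^8,\qquad y_1\ge2^y .$$

Moreover, $z:=A_{r+2}(y)$ is at least $J+1$, so

$$A_r(y_J)\le y_{J+1}\le A_{r+1}^{(z)}(z)=A_{r+2}(A_{r+2}(y))\le A_{3k+1}(y).$$

For $i=J,J-1,\dots,1$, we append one letter. We maintain that, before iteration $i$, no jump has been added and the total slide size is at most $A_r(y_i)^{-8}$. This holds for $i=J$. The current word is then $y$-admissible, so Eq. (7) bounds its next decrement by $\delta<2^y\le y_i$.

- **Case when $\delta\ge1/y_i$:** Append a jump. All jump sizes now lie in $[1/y_i,y_i]$. The claim for $k-1$ and $y_i$ gives the required extension, with $M\in[y_i,A_r(y_i)]\subset[y,A_{3k+1}(y)]$.
- **Case when $\delta<1/y_i$:** Append a slide. The total slide size becomes at most $2/y_i\le A_r(y_{i-1})^{-8}$, and we continue.

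If the first case never occurs, we obtain a $y$-admissible word of length at least $2^y$. This contradicts Eq. (7) and proves the claim.

Now apply the claim to the empty word with $y=k\ge M_0$. We obtain an $M$-admissible word with $k$ jumps, where $k\le M\le A_{3k+1}(k)$. By Eq. (3),

$$M^8\le A_{3k+1}(A_{3k+1}(k))\le A_{3k+2}(k)\le A_{3k+2}(A_{3k+2}(2))\le A_{3k+3}(2).$$

For $\varepsilon=M^{-8}$, this means $\alpha(1/\varepsilon)\le3k+3\le4k$. Lemma 3 then gives

$$N(\varepsilon)\ge M^k\ge(1/\varepsilon)^{\alpha(1/\varepsilon)/32}.$$

Since $\varepsilon\le k^{-8}$ and $k$ is arbitrarily large, this contradicts our supposition. ∎

## D Proof of Theorem 5

Suppose that $\Delta_t\ge\varepsilon$ for all $t\le T$, and consider the steps $t<T$ of Alg. 1. Write $\alpha:=\alpha(1/\varepsilon)$ and $B_t:=b_t-f^\star$, with $B_{-1}:=B_0$. The sequence $B_t$ is non-increasing and lies in $[\varepsilon,LR^2/2]$.

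We always have $f_t-b_t\le s_t\le\frac23\delta_t$. Hence a successful step satisfies

$$f_{t+1}\le b_t-\delta_t/12,\qquad\text{and so}\qquad B_t\ge\delta_t/12 .\tag{8}$$

**Lemma 4.** *For $\varepsilon<1/4$, we have $\displaystyle\prod_{t<T}\mu_t\le\frac{LR^2}{2\varepsilon}\,\varepsilon^{-4(2\alpha+1)}$.*

*Proof.* Every step falls into at least one of three cases.

**Case when the step is successful:** Then $\frac34\delta_t\le\Delta_t$, so $\mu_t=1$.

**Case when $\delta_t=\frac32s_t$:** If $f_t\ge b_{t-1}$, then $s_t\le\Delta_t$. Otherwise, $s_t\le B_{t-1}$ and $\Delta_t=B_t$. Either way, $\mu_t\le B_{t-1}/B_t$. The product over all such steps is at most $B_0/\varepsilon\le LR^2/(2\varepsilon)$.

**Case when the step ends a failed test at level $q$:** Then $\mu_t\le\max\{1,2^{-q}/B_t\}$. Let $\Lambda:=\log_2(1/\varepsilon)$. We have $\mu_t\le2^\Lambda$, and $\mu_t=1$ if $q\ge\Lambda$.

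In one round, each of lines 1 and 2 has at most one failure for each $k$, at a level of at least $A_k(2)$. Line 3 has at most one failure. Hence a round has at most $2\alpha+1$ failures at levels below $\Lambda$.

Let $y_1,y_2,\dots$ be the values of $y$ at the start of the rounds that begin by time $T$. They satisfy $y_1=2$ and $y_{i+1}\ge2y_i$. Let $I$ be the last index with $y_I<\Lambda$. Later rounds use only levels of at least $\Lambda$, so they contribute nothing.

After line 1 and after each scan in line 2, the level $A_k(y)$ has passed in the current round. Indeed, when a scan begins, $A_k^{(y)}(y)$ has passed. If its first failure is at $j$, then $A_k^{(j+1)}(y)$ has passed, and this is $A_k$ of the new $y$. If there is no failure, then $A_k(y)$ has passed. Taking $k=0$, we see that a completed round $i$ contains a passed test at level $y_{i+1}$.

For $i\le I-2$, round $i+1$ is complete. By Eq. (8) and monotonicity, $B_t\ge2^{-y_{i+2}}/12$ throughout round $i$. All levels are at least $4$, so each failure in round $i$ has $\mu_t\le2^{y_{i+2}}$. For rounds $I-1$ and $I$, we use $\mu_t\le2^\Lambda$. Since $\sum_{i\le I}y_i\le2\Lambda$, the sum of $\log_2\mu_t$ over all failed tests is at most $4\Lambda(2\alpha+1)$.

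Multiplying the bounds from the three cases gives the statement. ∎

We now count the steps. Let

$$W:=R^2\Big(\frac{LR^2}{2\varepsilon}\Big)^3\varepsilon^{-12(2\alpha+1)},\qquad m:=\Big\lceil\log_2\frac{2LW}{\varepsilon^2}\Big\rceil,$$

and take $\varepsilon$ small enough that $m\ge2$. Proposition 1 and Lemma 4 give $\|\mathbf x_t-\mathbf x^\star\|^2\le W$ and $\sum_{t<T}\eta_t\le2W/\varepsilon$.

**Unsuccessful steps:** Smoothness gives $f_{t+1}\le f_t-\delta_t(1-L\eta_t/2)$. An unsuccessful step therefore has $\eta_t>1/(2L)$, and there are at most $4LW/\varepsilon$ such steps. Each of them also satisfies

$$\delta_t>\frac{\|\nabla f(\mathbf x_t)\|^2}{2L}\ge\frac{\varepsilon^2}{2LW}\ge2^{-m}.$$

Hence every failed level is less than $m$. The variable $y$ is either $2$ or a failed level, so $y\le m$. The index $k\ge1$ is reached only after a failure at a level of at least $A_{k-1}(2)\ge k$, so $k\le m$.

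**Consecutive successful steps:** Each successful step passes a test. After at most $m^2+1$ consecutive successful steps, the algorithm is thus in line 3, where $\delta_t\ge2^{-2y}\ge4^{-m}$.

If steps $t-1$ and $t$ are both successful, then $f_t=b_t$ by Eq. (8). It follows that $s_{t+1}\ge\frac34\delta_t$ and $\delta_{t+1}\ge\frac98\delta_t$. On the other hand, Eq. (8) bounds the decrement of a successful step by $6LR^2$. A run of successful steps therefore has length at most

$$m^2+3+\max\{0,\ \log_{9/8}(6LR^24^m)\}=\mathcal O(m^2).$$

**Summing the two counts:** We obtain

$$T\le\Big(\frac{4LW}{\varepsilon}+1\Big)\cdot\mathcal O(m^2)=\mathcal O\big(\varepsilon^{-24\alpha-16}\,\alpha^2\log^2(1/\varepsilon)\big),$$

where the hidden constants depend only on $L$ and $R$. Hence $N(\varepsilon)\le\varepsilon^{-24\alpha-17}$ for all sufficiently small $\varepsilon$. ∎
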